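\documentclass[12pt, a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage{algorithmic}
\newtheorem{theo}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{rmk}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\row}{\operatorname{row}}
\newcommand{\sign}{\operatorname{sign}}
\allowdisplaybreaks

\begin{document}

\title{1-bit Matrix Completion:\\ the Typical Structure of a Low-Rank Bayes Classifier}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The model-free approach to 1-bit matrix completion assumes that the Bayes
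classifier, a matrix with entries $\pm1$, has low rank. We determine how many
matrices satisfy this assumption and what they look like. The obvious way to
obtain rank $r$ is to use only $r$ different columns up to sign. We prove that
all but an exponentially small fraction of the sign matrices of rank $r$ are
of this form, or are transposes of such matrices. This holds for every rank
when the aspect ratio is bounded away from one, and for every shape when
$\epsilon m\le r\le(1-\epsilon)m$, where $m$ is the larger dimension. In
particular, for $\epsilon m\le k\le(1-\epsilon)m$, a random $m\times m$ sign
matrix has corank $k$ with probability $(2+O(2^{-cm}))\,S(m,m-k)\,2^{k-km}$,
where $S$ is the Stirling number of the second kind.

For rectangular matrices, the uniform prior on the classifiers of rank $r$ is
therefore indistinguishable from a mixture prior. Under uniform sampling and a
fixed rate of label flips, we deduce the optimal average prediction risk, and
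a polynomial-time algorithm that attains it, once the sample size is at least
of order $m^{3/2}\sqrt{\log m}$.
\end{abstract}

\section{Introduction}

In 1-bit matrix completion, one observes $n$ binary responses at random
positions of an $m_1\times m_2$ array, such as the likes and dislikes of users
for items, and one wants to predict the next response. A first line of work
assumes that the responses are generated from a low-rank real matrix through a
known link function~\cite{Cai,Davenport,Klopp,Mai}. Cottet and
Alquier~\cite{CA} proposed to drop the link function. They treat the problem as
a classification task and put the rank assumption on the Bayes classifier $M^B$,
the sign matrix of the most likely responses. In the noiseless case, their
PAC-Bayesian analysis gives a prediction risk of order
\[
\frac{\rank(M^B)(m_1+m_2)}{n}
\]
up to a logarithm. Alquier, Cottet and Lecu\'e~\cite{ACL} later obtained this
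rate with noise, under nearly uniform sampling.

The numerator is borrowed from real matrices of rank $r$, which form a manifold
of dimension $r(m_1+m_2-r)$. The sign matrices of rank $r$ form a finite set
$\mathcal M_r$ with no such description. Two basic questions about it are left
open by~\cite{CA}. The first is its size: the best complexity term that a prior
can guarantee for all of its elements is $\log|\mathcal M_r|$. The second is the
form of its elements. To produce examples for their simulations, Cottet and
Alquier draw $r$ columns and fill the matrix with signed copies of them. They
call these matrices \emph{type A}, and present them as the most favorable case
for their method. Many other examples exist, and some have exponentially many
(in $r$) distinct rows and distinct columns.

We prove that the construction of~\cite{CA} nevertheless produces almost the
whole model. Let $m_2\le m_1$. If $m_2\le(1-\epsilon)m_1$, then for every $r$,
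all but a fraction $2^{-cm_1}$ of $\mathcal M_r$ is of type A. If
$\epsilon m_1\le r\le(1-\epsilon)m_1$, the same holds for every shape, up to
transposition. This gives $|\mathcal M_r|$ with an exponentially small relative
error. It also means that the Bayesian procedure with the uniform prior on
$\mathcal M_r$ is a clustering method in disguise, and we use this to compute
its risk.

The closest earlier results come from two other areas. Kupavskii and
Weltge~\cite{KW} proved a sharp bound on the number of distinct rows times the
number of distinct columns of a binary matrix of given rank, and Kupavskii and
Tsarev~\cite{KT} proved a stability version. There are $2^{O(r^2\log r)}$ maximal
configurations of rows and columns~\cite{FMP}. A union bound over them settles
the rectangular case when $r^2\log r=o(m_1)$, but not for larger ranks. At the
other end, random matrix theory studies the probability that a random
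$m\times m$ sign matrix has corank at least $k$. This probability is
$2^{-(1+o(1))km}$ for $k=1$~\cite{Tikhomirov}, for fixed $k$~\cite{JSS} and for
$k=o(\sqrt{\log m})$~\cite{SongWang}; see~\cite{HSW} for sharp asymptotics when
$k=1$. Hunter, Kwan, Sauermann and Sawhney~\cite{HKSS},
extending~\cite{Rudelson}, proved the bound $e^{-ckm}$ for all $k$, and
conjectured that $2^{-(1+o(1))km}$ is always correct. For $k$ proportional to $m$,
this conjecture leaves a factor $2^{o(m^2)}$ undetermined. It cannot identify
the typical matrix, because several different families come within a factor
$2^{O(m)}$ of each other. In this range we obtain the probability up to a factor
$1+O(2^{-cm})$.

Our proof works modulo a large fixed prime and has three parts. First, a
counting argument shows that the row space of a typical matrix, or its column
space, contains almost as many sign vectors as its dimension allows. This
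argument is in the style of Kleitman and Winston~\cite{KWi}. It uses approximate
duality, a principle due to Ben-Sasson and Ron-Zewi~\cite{BR} and developed
in~\cite{BLR,BDL}, which follows from the polynomial Freiman--Ruzsa
theorem~\cite{GGMT}. A related anticoncentration bound appears in~\cite{RY}.
Second, we show that such a subspace is of type A up to a small set of
coordinates, its core, unless it can be enlarged at a large gain. Compare with
the study in~\cite{AN} of the orthogonal maps that nearly preserve the cube.
Subspaces that can be enlarged are discarded by resampling rows, in the spirit
of~\cite{KKS}. Third, we count the matrices with a given core size. The error
of this count is proportional to the size of the core, which lets us remove the
core entirely.

Section~\ref{sec:notations} sets up the model and the two priors that we compare.
Section~\ref{sec:main} states the structure theorem and its consequences.
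Section~\ref{sec:algo} gives the algorithm and its risk, and
Section~\ref{sec:discussion} lists the cases that remain open. All the proofs
are in Section~\ref{sec:proofs}.

\section{Notations}
\label{sec:notations}

We write $[m]=\{1,\dots,m\}$. A sign vector or sign matrix has entries in
$\{-1,+1\}$. The restriction of a vector $z$ to a set $I$ of coordinates is $z_I$,
and $M_{D,I}$ is the submatrix of $M$ with rows $D$ and columns $I$. The Stirling
number $S(m,r)$ counts the partitions of $[m]$ into $r$ nonempty blocks.

\subsection{The classification model}

As in~\cite{CA}, the data are $n$ independent copies $(X_l,Y_l)$ of a pair
$(X,Y)$, with $X_l=(i_l,j_l)\in[m_1]\times[m_2]$ and $Y_l\in\{-1,+1\}$. The risk
of a sign matrix $M$ is $R(M)=\PP(Y\ne M_X)$. Its minimum $\overline R$ is attained
by the Bayes classifier $M^B_{ij}=\sign\EE[Y\mid X=(i,j)]$. We denote by
$\mathcal M_r$ the set of $m_1\times m_2$ sign matrices of real rank $r$, and by
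$\mathcal M_{\le r}$ the set of those of rank at most $r$.

\subsection{Matrices of type A}

Let $\col(M)$ be the number of distinct columns of $M$ up to sign, and let
$\row(M)=\col(M^\top)$. Both are at least the rank of $M$, over any field.

\begin{definition}
A sign matrix is of type A if $\col(M)=\rank(M)$. We write $\mathcal A_r$ for the
set of $M\in\mathcal M_r$ of type A, and $\mathcal A'_r$ for the set of
$M\in\mathcal M_r$ whose transpose is of type A.
\end{definition}

An element of $\mathcal A_r$ is specified by a partition of the columns into $r$
blocks, the first column of each block, and a sign for each of the other
columns. The number of such specifications, and its analogue for rows, are
\[
T_r=S(m_2,r)\,2^{m_2-r}\,2^{rm_1},\qquad T'_r=S(m_1,r)\,2^{m_1-r}\,2^{rm_2}.
\]
A subspace of dimension $d$ contains at most $2^d$ sign vectors~\cite{Odlyzko}. So
$r$ random sign columns are dependent with probability at most $2^{r-m_1}$, and
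\begin{equation}
\label{eq:typeA}
(1-2^{r-m_1})\,T_r\le|\mathcal A_r|\le T_r .
\end{equation}

\subsection{Two priors}

The \emph{low-rank prior} $\pi_r$ is the uniform distribution on $\mathcal M_r$. It
is the prior $\pi$ that minimizes the worst-case complexity
$\max_{M\in\mathcal M_r}\log(1/\pi(M))$. The \emph{mixture prior}
$\widetilde\pi_r$ is the law of the matrix given by a uniformly random one of the
$T_r$ specifications above.

\section{Typical structure}
\label{sec:main}

\subsection{Main theorem}

\begin{theo}
\label{th:main}
For every $\epsilon\in(0,1/2)$ there are $c>0$ and $m_0$ such that the following
holds whenever $1\le r\le m_2\le m_1$ and $m_1\ge m_0$.
\begin{enumerate}
\item[(i)] If $m_2\le(1-\epsilon)m_1$, then
$|\mathcal M_r\setminus\mathcal A_r|\le 2^{-cm_1}|\mathcal M_r|$.
\item[(ii)] If $\epsilon m_1\le r\le(1-\epsilon)m_1$, then
$|\mathcal M_r\setminus(\mathcal A_r\cup\mathcal A'_r)|\le 2^{-cm_1}|\mathcal M_r|$.
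\end{enumerate}
\end{theo}

\begin{rmk}
\label{rmk:families}
Two families show how close the competition is when $3\le r<m_2$. For three random
sign columns $x,y,z$, the vector $x+y-z$ is a sign vector with probability
$(3/4)^{m_1}$, and it can then serve as one more column. So one cannot expect
more than an exponentially small error in $m_1$. One can also append an arbitrary
row to a type A matrix of rank $r-1$. The number of ways to do so is
$T_r\cdot 2^{2-(m_1-m_2+r)}S(m_2,r-1)/S(m_2,r)$. Both cases of the theorem ensure
that $m_1-m_2+r\ge\epsilon m_1$.
\end{rmk}

\subsection{The number of low-rank classifiers}

Below, $c>0$ and the implied constants depend only on $\epsilon$, and $m_1$ is
large enough in terms of $\epsilon$.

\begin{corollary}
\label{co:count}
In case (i), $|\mathcal M_r|=(1+O(2^{-cm_1}))\,S(m_2,r)\,2^{rm_1+m_2-r}$. If $M$ is a
uniformly random $m\times m$ sign matrix and $\epsilon m\le k\le(1-\epsilon)m$, then
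\[
\PP(\rank M=m-k)=\bigl(2+O(2^{-cm})\bigr)\,S(m,m-k)\,2^{k-km},
\]
and the same formula holds for $\PP(\rank M\le m-k)$.
\end{corollary}

\subsection{Consequences for prediction}

The first consequence concerns the worst case, and uses only the order of
magnitude of the count. For large $r$, the effective dimension of the model is
$r\max(m_1,m_2)$ rather than $r(m_1+m_2-r)$.

\begin{corollary}
\label{co:worst}
In both cases of Theorem~\ref{th:main}, put $\Delta=rm_1+m_1\log_2(2r)+2$. The VC
dimension of $\mathcal M_{\le r}$ lies between $rm_1$ and $\Delta$. If
$M^B\in\mathcal M_{\le r}$ and $Y=M^B_X$ almost surely, then with probability at least
$1-\delta$, every $M\in\mathcal M_{\le r}$ that fits the data has
$R(M)\le(\Delta\log2+\log(1/\delta))/n$.
\end{corollary}

The second consequence needs the full structure theorem.

\begin{corollary}
\label{co:prior}
In case (i), the total variation distance between $\pi_r$ and $\widetilde\pi_r$ is at
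most $2^{-cm_1}$. Hence, for every sampling scheme and noise mechanism, the
average risks of any estimator under the two priors differ by at most $2^{-cm_1}$.
\end{corollary}

\section{Algorithm}
\label{sec:algo}

By Corollary~\ref{co:prior}, a guarantee for the mixture model holds on average
over all the classifiers of rank $r$. We illustrate this with the switch noise
used in the simulations of~\cite{CA}. Let $X$ be uniform, and let $Y$ be $M^B_X$
flipped independently with probability $(1-h)/2$, where $h\in(0,1]$.
Algorithm~\ref{algo} is a neighborhood rule of a standard kind in collaborative
filtering, see for example~\cite{BD}. It needs neither $r$ nor $h$.

\begin{algorithm}
\caption{Compare the columns, then vote}
\label{algo}
\begin{algorithmic}
\STATE $O_{ij}\leftarrow$ the first response observed at $(i,j)$, or $0$ if there is none
\FOR{all pairs $j\ne j'$}
\STATE $Q_{jj'}\leftarrow\sum_iO_{ij}O_{ij'}$ and $n_{jj'}\leftarrow\sum_i|O_{ij}O_{ij'}|$
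\STATE $\widehat\sigma_{jj'}\leftarrow\sign(Q_{jj'})$ if
$|Q_{jj'}|>4\sqrt{n_{jj'}\log m_1}$, and $\widehat\sigma_{jj'}\leftarrow0$ otherwise
\ENDFOR
\STATE $\widehat\sigma_{jj}\leftarrow1$ for all $j$
\STATE $\widehat M_{ij}\leftarrow\sign\bigl(\sum_{l:\,i_l=i}\widehat\sigma_{j j_l}Y_l\bigr)$,
with $\sign(0)=1$
\end{algorithmic}
\end{algorithm}

Let $Z$ be the size of the block containing $1$ in a uniform partition of $[m_2]$
into $r$ blocks. Let $\psi(z)$ be the error probability of a majority vote among a
$\mathrm{Binomial}(n,z/(m_1m_2))$ number of noisy copies of a uniform sign.

\begin{theo}
\label{th:algo}
Let $M^B\sim\pi_r$, in case (i) of Theorem~\ref{th:main}. Put
$q_n=1-\exp(-n/(2m_1m_2))$ and assume that $m_1h^4q_n^2\ge200\log m_1$. Then
\[
\EE[R(\widehat M)-\overline R]\le\inf_{\widetilde M}\EE[R(\widetilde M)-\overline R]+m_1^{-5},
\]
where the infimum is over all estimators. The left-hand side and the infimum are
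both within $m_1^{-5}$ of
\[
h\,\EE\psi(Z)\le\frac h2\,\EE\exp\left(-\frac{h^2nZ}{2m_1m_2}\right).
\]
\end{theo}

For fixed $h$, the assumption asks that $n$ be at least of order
$m_2\sqrt{m_1\log m_1}$. When $r\gg\sqrt{m_1\log m_1}$, this is smaller than the sample
size $rm_1$ at which the bounds of~\cite{CA,ACL} become informative. In the
proportional regime, the whole optimal learning curve is explicit.

\begin{corollary}
\label{co:curve}
In case (i), let $h=1$, $m_2\to\infty$, $r/m_2\to\rho\in(0,1)$ and
$n/(m_1m_2)\to\varphi\in(0,\infty)$. Let $\mu>0$ solve $\rho\mu=1-e^{-\mu}$. Then the
optimal average risk under $\pi_r$, and that of Algorithm~\ref{algo}, converge to
\[
\tfrac12\exp\bigl(-\varphi-\mu(1-e^{-\varphi})\bigr).
\]
\end{corollary}

\section{Discussion}
\label{sec:discussion}

A low-rank assumption is usually motivated by a few hidden features that combine
linearly. Theorem~\ref{th:main} shows that for sign matrices such combinations
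are exceptional: in almost every case, each column follows a single feature.
This is a statement about typical matrices. It does not make clustering a valid
method for every element of $\mathcal M_r$.

We do not treat two regimes, both for nearly square matrices. The first is corank
$o(m_1)$, where a fixed prime no longer suffices. The second is rank $o(m_1)$, where
the second family of Remark~\ref{rmk:families} comes too close for our estimates.
For fixed $r$ this regime follows from~\cite{KT}, see Remark~\ref{rmk:KT}. We
conjecture that almost every element of $\mathcal M_r$ belongs to
$\mathcal A_r\cup\mathcal A'_r$ in all regimes.

\section{Proofs}
\label{sec:proofs}

\subsection{Preliminaries}

We put $m=\max(m_1,m_2)$. The lemmas do not assume $m_2\le m_1$, so they also apply
to transposes. We have $S(q,r)\ge rS(q-1,r)$, hence $S(q,r)\ge r^{q-r}$. By splitting
a block or merging two blocks, $S(q,r+1)\le2^qS(q,r)$ and $S(q,r-1)\le q^2S(q,r)$ for
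$1\le r\le q$. Therefore
\begin{equation}
\label{eq:T}
T_r\ge(2r)^{m_2-r}2^{rm_1},\qquad T_{r+1}\le2^{2m}T_r,\qquad T_{r-1}\le2m^22^{-m_1}T_r .
\end{equation}

Let $p\ge7$ be a prime and $\F=\F_p$. \emph{Until the end of
Subsection~\ref{sec:modp}, ranks and subspaces are over $\F$.} We write $V^\pm$ for
the set of sign vectors of an affine subspace $V$. A set $I$ of coordinates
\emph{parametrizes} $V$ if $z\mapsto z_I$ is a bijection from $V$ to $\F^I$. Such a
set always exists, so the \emph{deficiency}
\[
s(V)=\dim V-\log_2|V^\pm|
\]
is nonnegative. Part (b) of the next lemma is a form of Hal\'asz's
inequality~\cite{Halasz}.

\begin{lemma}
\label{le:LO}
Let $x$ be a uniform sign vector.
\begin{enumerate}
\item[(a)] If a linear form $w$ is neither $0$ nor of the form $\pm x_l$, then
$\PP(w(x)+a\in\{\pm1\})\le3/4$ for all $a$. This also holds over $\mathbb R$.
\item[(b)] Let $t<p$ be even. If a matrix $E$ has $t$ disjoint sets of $e$ independent
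columns, then $\PP(Ex=z)\le\kappa_t^e$ for all $z$, where
$\kappa_t=\binom t{t/2}2^{-t}\le t^{-1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Two nonzero terms $\pm w_l\pm w_{l'}$ take at least three values. If there is a
single nonzero term, $\{a+w_l,a-w_l\}=\{\pm1\}$ forces $w_l=\pm1$.

(b) By Fourier inversion, $\PP(Ex=z)\le\EE_u\prod_l|\cos(2\pi\langle u,E_l\rangle/p)|$,
where $u$ is uniform and the $E_l$ are the columns. Keep only the $t$ given sets and
apply H\"older's inequality. Within one set, the $\langle u,E_l\rangle$ are independent
and uniform. We get the bound $(\EE_{a\in\F}\cos^t(2\pi a/p))^e$. This average is the
probability that a sum of $t$ signs vanishes modulo $p$, which is $\kappa_t$.
\end{proof}

By (a), if a sign matrix $M$ has rank $r$ and row space $V$, then
\begin{equation}
\label{eq:34}
\col(M)>r\quad\Longrightarrow\quad|V^\pm|\le\tfrac34\,2^r .
\end{equation}

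\subsection{Subspaces with many sign vectors}

\begin{lemma}
\label{le:stab}
Let $V\subset\F^q$ be an affine subspace parametrized by $I$, with $s(V)\le s$. There
are sets $B\subset I$ and $B'\subset[q]\setminus I$, with $|B'|\le3s$ and
$|B|+|B'|\le40s$, such that all $z\in V$ satisfy
\begin{equation}
\label{eq:rel}
z_j=\sigma_jz_{l(j)}+g_j(z_{B\cup B'})\qquad(j\notin I\cup B').
\end{equation}
Here $\sigma_j\in\{-1,0,1\}$, $l(j)\in I\setminus B$ when $\sigma_j\ne0$, and $g_j$ is an
affine form, which is linear if $V$ is linear.
\end{lemma}

\begin{proof}
On $V$, write $z_j=G_j(x)+a_j$ with $x=z_I$ and $G_j$ linear. For a uniform sign vector
$x$, the point $z$ is a sign vector with probability at least $2^{-s}$.

Take a maximal $B'\subset[q]\setminus I$, possibly empty, for which there are disjoint
sets $B_1,\dots,B_4\subset I$ such that the four matrices $G_{B',B_\tau}$ are square and
invertible. Put $B_0=\bigcup_{\tau=1}^4 B_\tau$. Lemma~\ref{le:LO}(b) gives
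$2^{-s}\le2^{|B'|}(3/8)^{|B'|}$, so $|B'|\le2.41s$.

Let $j\notin I\cup B'$. For each $\tau$, subtract from $G_j$ the combination of the $G_i$,
$i\in B'$, that cancels its coefficients in $B_\tau$. Suppose that each of the four
resulting forms has at least four nonzero coefficients outside $B_0$. We could then
pick distinct positions $l_1,\dots,l_4$ among them and add $j$ to $B'$ and $l_\tau$ to
$B_\tau$, against maximality. Hence $z_j$ is the sum of an affine function of $z_{B'}$
and of a linear form $w_j(x)$ with at most three nonzero coefficients outside $B_0$.

By fixing the most frequent value of $z_{B'}$ on $V^\pm$, we find constants $a'_j$ such that
\[
\PP\bigl(w_j(x)+a'_j\in\{\pm1\}\text{ for all }j\notin I\cup B'\bigr)\ge2^{-s-|B'|}.
\]
Start from $B=B_0$. As long as the part of some $w_j$ outside $B$ is neither $0$ nor of
the form $\pm x_l$, add its support to $B$. The event $w_j(x)+a'_j\in\{\pm1\}$ depends
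only on the coordinates in the new $B$. Given the coordinates in the old $B$, it has
probability at most $3/4$. So there are at most $(s+|B'|)/\log_2(4/3)\le8.3s$ steps,
and finally $|B|\le4|B'|+25s\le35s$. When the process stops, \eqref{eq:rel} holds.
\end{proof}

The coordinates in $I\cup B'$ still satisfy $|B'|$ relations. We now remove those that
involve many coordinates.

\begin{definition}
Let $V\subset\F^q$ be a linear subspace with $V^\pm\ne\emptyset$. It has a \emph{core of
size $d$} if it is parametrized by a set $I=J\sqcup L$ with $|J|=d$, and on $V$
\[
z_j=\sigma_jz_{l(j)}+g_j(z_J)\qquad(j\notin I),
\]
with $\sigma_j\in\{-1,0,1\}$, $l(j)\in L$ when $\sigma_j\neq0$, and $g_j$ linear. For $K\ge2$,
it is \emph{$K$-saturated} if no subspace $\widehat V\supsetneq V$ satisfies
$|\widehat V^\pm|\ge K^{\dim\widehat V-\dim V}|V^\pm|$.
\end{definition}

Every such $V$ has a core of size $\dim V$. Given relations
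$z_j=\sigma_jz_{l(j)}+g_j(y)$, we define the set of coordinates \emph{forced} by $y$:
\[
F(y)=\{l(j):\sigma_j\ne0,\ g_j(y)\ne0\}.
\]
If $z$ is a sign vector, then $y$ determines $z_l$ for $l\in F(y)$. Indeed, $g+1$ and
$g-1$ are both signs only when $g=0$.

\begin{lemma}
\label{le:core}
For every $K\ge2$ there is $C_K\ge1$ such that, if $p>C_K$, every $K$-saturated subspace
$V$ has a core of size at most $C_Ks(V)$.
\end{lemma}

\begin{proof}
Let $r=\dim V$ and $s=s(V)$. Fix an even $t\ge(2K)^8$ and put $C_K=72+12t$. Apply
Lemma~\ref{le:stab}, and let $U\supset V$ be the space of all the solutions
of~\eqref{eq:rel}. It is parametrized by $I\cup B'$, and
$V=\{z\in U:Ez_{I\cup B'}=0\}$ for a matrix $E$ of rank $|B'|$.

Let $z$ be uniform on $V^\pm$ and $F=F(z_{B\cup B'})$. The vector $z$ is determined by
$z_{B\cup B'}$ and by its coordinates in $(I\setminus B)\setminus F$. Comparing
entropies gives $r-s\le r+|B'|-\EE|F|$, so $\EE|F|\le4s$. Thus the set $L_1$ of those
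$l\in I\setminus B$ with $\PP(l\in F)\le1/8$ misses at most $32s$ elements of
$I\setminus B$.

Let $e(L)$ be the rank of the columns of $E$ indexed by $L$. Choose $L\subset L_1$
maximizing $|L|-4t\,e(L)$, and put $e=e(L)$. By maximality,
\[
|L_1\setminus L|\le12ts,\qquad e(L\setminus D)\ge e-\frac{|D|}{4t}\quad\text{for all }D\subset L .
\]
Let $J=(I\cup B')\setminus L$, so that $|J|\le C_Ks$. Let $V_J$ be the projection of $V$ on
$J$, and $\widehat V=\{z\in U:z_J\in V_J\}$. The kernel of the projection has dimension
$|L|-e$, so $\dim\widehat V=r+e$.

Suppose that $e\ge1$. The second inequality lets us extract from $L$, one after the
other, $2t$ disjoint sets of $\lceil e/2\rceil$ independent columns of $E$. With
probability at least $1/2$, the set $F$ contains at most a quarter of their union.
Call such a value of $z_J$ good. For a good value, at least $t$ of the sets keep at
least $e/4$ elements outside $F$.

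The sign vectors of $\widehat V$ with a given good value of $z_J$ are obtained by
choosing the signs in $L\setminus F$ freely. By Lemma~\ref{le:LO}(b), at most a
fraction $t^{-e/8}\le(2K)^{-e}$ of them lie in $V$. Summing over the good values gives
$|V^\pm|/2\le(2K)^{-e}|\widehat V^\pm|$, which contradicts saturation.

So $e=0$ and $V=\widehat V$. A subset of $J$ that parametrizes $V_J$, together with $L$,
gives the core.
\end{proof}

Let $N_r$ be the number of $m_1\times m_2$ sign matrices of rank $r$ over $\F$.

\begin{lemma}
\label{le:unsat}
The number of sign matrices of rank $r$ whose row space is not $K$-saturated is at most
\[
2^{m_1}\sum_{e\ge1}K^{-e(m_1-r)}(N_r+\dots+N_{r+e}).
\]
\end{lemma}

\begin{proof}
Fix the positions of $r$ independent rows, in at most $2^{m_1}$ ways. Their values
determine the row space $V$. Attach to $V$ a subspace $\widehat V$, of dimension $r+e$,
that violates saturation. The other rows can be chosen in
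$|V^\pm|^{m_1-r}\le K^{-e(m_1-r)}|\widehat V^\pm|^{m_1-r}$ ways. For a given $e$, the sum of
$|\widehat V^\pm|^{m_1-r}$ over the values of the $r$ rows counts distinct sign matrices
whose rank lies between $r$ and $r+e$.
\end{proof}

\subsection{Approximate duality}

We use two published theorems, for subsets of $\F^d$ and $Q\ge2$.
\begin{itemize}
\item \emph{Balog--Szemer\'edi--Gowers}~\cite[Section 2.5]{TV}. If $D$ has at least
$|D|^3/Q$ quadruples with $a+b=a'+b'$, then some $D'\subset D$ has
$|D'|\ge Q^{-O(1)}|D|$ and $|D'+D'|\le Q^{O(1)}|D'|$.
\item \emph{Polynomial Freiman--Ruzsa}~\cite[Theorem 1.1]{GGMT}. If $D\ne\emptyset$ and
$|D+D|\le Q|D|$, then $D$ is covered by $(2Q)^{O(p^3)}$ cosets of a subspace of size at
most $|D|$.
\end{itemize}
The next lemma is a variant of the results of~\cite{BLR,BDL}. We prove it by the
flattening method of~\cite{BG}.

\begin{lemma}
\label{le:dual}
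Let $\delta,\zeta>0$, let $d$ be large in terms of $p,\delta,\zeta$, and let $\omega\ne1$ be
a $p$-th root of unity. Let $u,w$ be independent random vectors in $\F^d$ with
$|\EE\omega^{\langle u,w\rangle}|\ge\delta$. Then there are a subspace $H$ and points
$x,y$ such that $\PP(u\in x+H)\ge2^{-\zeta d}$ and $\PP(w\in y+H^\perp)\ge2^{-\zeta d}$.
\end{lemma}

\begin{proof}
\emph{Step 1.} We claim that there is $C_p$ with the following property. If $Q\ge d\ge2$
and a probability $\nu$ on $\F^d$ has $\|\nu*\nu\|_2\ge\|\nu\|_2/Q$, then some subspace
$H'$ with $|H'|\le Q^{C_p}\|\nu\|_2^{-2}$ has a coset of mass at least $Q^{-C_p}$. In this
step, implied constants depend on $p$.

The points where $\nu<p^{-d}/(2Q)$ have total mass at most $1/(2Q)$. The other points
split into $Q^{O(1)}$ sets, on each of which $\nu$ varies by a factor at most $2$. By the
triangle and Young inequalities, the restriction $f$ of $\nu$ to one of these sets $D$
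has $\|f*\nu\|_2\ge Q^{-O(1)}\|\nu\|_2$. We also have
\[
\|f*\nu\|_2\le\nu(D)\|\nu\|_2,\qquad\|f*\nu\|_2\le\|f\|_2\le2|D|^{-1/2},\qquad
\|f*\nu\|_2^2\le\|f*f\|_2\|\nu\|_2,
\]
the last one by Cauchy--Schwarz on the Fourier side. These give, in turn,
$\nu(D)\ge Q^{-O(1)}$, $|D|\le Q^{O(1)}\|\nu\|_2^{-2}$ and $\|f*f\|_2\ge Q^{-O(1)}\|f\|_2$.
The last bound means that $D$ has at least $Q^{-O(1)}|D|^3$ additive quadruples. By the
two theorems, a coset of a subspace of size at most $|D|$ contains a fraction
$Q^{-O(1)}$ of $D$. This proves the claim.

\emph{Step 2.} Let $\phi(x)=\EE\omega^{\langle x,w\rangle}$. For a suitable complex number
$\chi$ of modulus one, the set $\Omega=\{\mathrm{Re}(\chi\phi)\ge\delta/2\}$ has
$\PP(u\in\Omega)\ge\delta/2$. Put $\alpha=\zeta/(2\log_2p)$, and choose a coset $x+H$ that
maximizes $\PP(u\in\Omega\cap(x+H))/|H|^\alpha$. Comparing with the whole space gives
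$\PP(u\in x+H)\ge(\delta/2)2^{-\zeta d/2}\ge2^{-\zeta d}$.

Let $u',u''$ be independent copies of $u$ conditioned on $\Omega\cap(x+H)$. Let $\nu_0$ be the
law of $u'-u''$, and $\nu_{j+1}=\nu_j*\nu_j$. These laws are supported on $H$. By maximality,
the law of $u'$ gives mass at most $(|H'|/|H|)^\alpha$ to any coset of any subspace $H'$,
and therefore so does every $\nu_j$. By Jensen's inequality,
\[
\sum_z\nu_j(z)\phi(z)=\EE_w\bigl|\EE_{u'}\omega^{\langle u',w\rangle}\bigr|^{2^{j+1}}
\ge(\delta/2)^{2^{j+1}}.
\]
Define $Q$ by $Q^{C_p+C_p/\alpha}=2^{\zeta d/2}$. As $p^{-d/2}\le\|\nu_j\|_2\le1$, some $j$,
bounded in terms of $p$ and $\zeta$, has $\|\nu_{j+1}\|_2\ge\|\nu_j\|_2/Q$. Step 1 and the
bound on cosets then give $|H|\,\|\nu_j\|_2^2\le2^{\zeta d/2}$. If $w'$ is an independent
copy of $w$, Cauchy--Schwarz yields
\[
(\delta/2)^{2^{j+2}}\le\|\nu_j\|_2^2\sum_{z\in H}|\phi(z)|^2
=|H|\,\|\nu_j\|_2^2\,\PP(w-w'\in H^\perp).
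\]
So $\PP(w-w'\in H^\perp)\ge2^{-\zeta d}$ for large $d$, and some coset of $H^\perp$ has at least
this mass.
\end{proof}

Let $\Sigma=\{0,\pm1,\pm2\}\subset\F$. For an invertible $d\times d$ matrix $A$, a vector
$b\in\F^d$ and a nonempty $\mathcal U\subset\{\pm1\}^d$, let $\Gamma_{A,b}(\mathcal U)$ be the
set of sign vectors $v$ such that $u^\top A^{-1}(v-b)\in\Sigma$ for at least a fraction
$6/p$ of the $u\in\mathcal U$.

\begin{lemma}
\label{le:gamma}
There is $d_1=d_1(p,\zeta)$ with the following property. If $d\ge d_1$ and
$\Gamma=\Gamma_{A,b}(\mathcal U)$ is nonempty, then for some subspace $H$, a coset of $H$
contains at least $2^{-\zeta d}|\mathcal U|$ sign vectors and a coset of $AH^\perp$ contains
at least $2^{-\zeta d}|\Gamma|$ sign vectors. For every $d$,
$|\mathcal U|\,|\Gamma|\le2^{d+2\zeta d+d_1}$.
\end{lemma}

\begin{proof}
Take $u,v$ independent and uniform on $\mathcal U,\Gamma$, and $w=A^{-1}(v-b)$. Then
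$\langle u,w\rangle$ takes some value with probability at least $6/(5p)$. By Fourier
inversion, $|\EE\omega^{\langle u,w\rangle}|\ge1/(5p)$ for some $\omega\neq1$, and
Lemma~\ref{le:dual} applies. The last claim follows from $\dim H+\dim AH^\perp=d$, and is
trivial for $d<d_1$.
\end{proof}

We next show that, for most $A$, this inequality is far from tight unless one of the two
sets is small. Let $\eta\in(0,1/2)$ and $\theta=\eta/200$. Call an invertible $r\times r$ sign
matrix $A$ \emph{special} if, for some subspace $H$ with $\eta r\le\dim H\le(1-\eta)r$, both
$H$ and $AH^\perp$ have a coset of deficiency at most $\theta r$.

\begin{lemma}
\label{le:special}
For $r$ large in terms of $\eta$, there are at most $2^{r^2-\eta^2r^2/5}$ special matrices.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{le:stab} to the coset of $H$. Let $H_0$ be defined by $z_{B\cup B'}=0$ and
$z_j=\sigma_jz_{l(j)}$ for $j\notin I\cup B'$. There are at most $(2r+1)^r$ subspaces of
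this form, and $\dim H_0\le\dim H$. Every $z\in H$ that vanishes on $B\cup B'$ lies in $H_0$.
Hence $H^\perp\cap H_0^\perp$ has codimension at most $40\theta r$ in $H_0^\perp$. Define $H'_0$
from $H'=AH^\perp$ in the same way.

The form $(w',w)\mapsto w'^\top Aw$ vanishes on $H'^\perp\times H^\perp$. So it has rank at most
$80\theta r\le\eta r/2$ on $H_0'^\perp\times H_0^\perp$, and these two spaces have dimension at
least $\eta r$.

Now fix $H_0,H'_0$ and let $A$ be a uniform sign matrix. Choose basis matrices $P,P'$ of
$H_0^\perp,H_0'^\perp$ that contain an identity block in rows $D,D'$ respectively. Then
$P'^\top AP$ is $A_{D',D}$ plus a function of the other entries of $A$. Given those entries,
its rows are independent translates of uniform sign vectors. If its rank is at most
$\eta r/2$, then $\lfloor\eta r/2\rfloor$ of its rows span the others. This has probability at
most $2^r2^{-(\eta r/2)^2}$. A union bound over $H_0,H'_0$ ends the proof.
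\end{proof}

\subsection{Counting matrices with a given core}

In this subsection $k=m_2-r$, and
\[
\xi=2\zeta+\frac1{\log_2(p/6)},\qquad C=d_1(p,\zeta)+6 .
\]

\begin{lemma}
\label{le:count}
Let $s\ge0$ be an integer. Consider the sign matrices of rank $r$ whose row space $V$ has
$s\le s(V)<s+1$.
\begin{enumerate}
\item[(a)] At most $T_r\,2^{-s(m_1-k-d)+\xi dm+Cm}$ of them are such that $V$ has a core of
size $d$.
\item[(b)] Their total number is at most $2^{rm_1-s(m_1-m_2)+\xi rm+Cm}$.
\item[(c)] If $\zeta\le\eta/2$, $r$ is large in terms of $p,\zeta,\eta$, and
$2\eta r\le s\le(1-2\eta)r$, then the bound in (b) can be multiplied by
$2^{-\eta^2r^2/5}+2^{-\theta rk}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We specify $M$ in four stages.

1. Choose $J$, $L$, the pairs $(\sigma_j,l(j))$, and a set $D$ of $d$ rows such that
$A=M_{D,J}$ is invertible. There are at most
$3^m(2r+1)^k2^m\le2^{4m}S(m_2,r)2^k$ choices.

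2. Choose $M_{D,I}$, in at most $2^{dr}$ ways.

3. Choose the vectors $v_j=M_{D,j}$, for $j\notin I$, in increasing order of $j$. With
$b_j=\sigma_jM_{D,l(j)}$, we have $g_j(y)=y^\top A^{-1}(v_j-b_j)$. Let $\mathcal U_j$ be the set
of $y\in\{\pm1\}^J$ such that $g_{j'}(y)\in\Sigma$ for all earlier $j'$. These sets, and the
one obtained after the last step, contain the projection of $V^\pm$ on $J$. So they are
nonempty, and have at least $2^{d-s-1}$ elements.

If $v_j\in\Gamma_{A,b_j}(\mathcal U_j)$, Lemma~\ref{le:gamma} leaves at most
$2^{s+1+2\zeta d+d_1}$ choices for $v_j$. Otherwise the set shrinks by a factor at least
$p/6$. This second case occurs at most $d/\log_2(p/6)$ times, with at most $2^d$ choices
each time. There are at most $2^k$ ways to say when it occurs. So this stage contributes
at most $2^{ks+\xi dm+(d_1+2)m}$.

4. Now $V$ is known. Choose the other rows in $V^\pm$, in at most $2^{(r-s)(m_1-d)}$ ways.

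The result follows from $dr+ks+(r-s)(m_1-d)=rm_1-s(m_1-k-d)$.

(b) Take $d=r$. All the $\sigma_j$ vanish, so stage 1 has at most $4^m$ choices.

(c) If $A$ is special, Lemma~\ref{le:special} saves a factor $2^{-\eta^2r^2/5}$ in stage 2.
Otherwise we claim that $\Gamma=\Gamma_{A,0}(\mathcal U_j)$ always has at most
$2^{s+1+2\zeta r-\theta r}$ elements, which saves a factor $2^{-\theta rk}$ in stage 3.
Suppose not, and take the two cosets given by Lemma~\ref{le:gamma}. Their deficiencies
are nonnegative, with sum at most
\[
r+2\zeta r-\log_2|\mathcal U_j|-\log_2|\Gamma|\le\theta r .
\]
Moreover $\dim H\ge r-s-1-\zeta r\ge\eta r$ and $r-\dim H\ge s-\theta r\ge\eta r$. So $A$ would be
special.
\end{proof}

The factor $2^{Cm}$ is too large when the deficiency is bounded. That case needs a finer
count.

\begin{lemma}
\label{le:small}
Let $d_0,\epsilon>0$, let $r$ be large in terms of them, and assume $m_1-k\ge\epsilon m$. At
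most $2^{-\epsilon m/3}T_r$ sign matrices $M$ of rank $r$ have $\col(M)>r$ and a row space
with a core of size at most $d_0$.
\end{lemma}

\begin{proof}
Here $o(\cdot)$ refers to $r\to\infty$, uniformly in $m\ge r$. Take a core of size $d\le d_0$.
The \emph{class} of $l\in L$ consists of $l$ and of the $j\notin I$ with $\sigma_j\ne0$ and
$l(j)=l$. Exchanging $l$ with another element of its class gives another core. So we may
assume that each $l\in L$ is the smallest element of its class. Put
\[
\mathcal Y=\{y\in\{\pm1\}^J:|F(y)|\le\sqrt r\},\qquad
L^*=\bigcup_{y\in\mathcal Y}F(y),\qquad \beta=d-\dim\mathrm{span}\,\mathcal Y .
\]
Then $|L^*|\le2^d\sqrt r$ and $|\mathcal Y|\le2^{d-\beta}$. At most $2^{r-d-|F(y)|}$ elements of
$V^\pm$ have $z_J=y$, so
\begin{equation}
\label{eq:beta}
|V^\pm|\le2^{r-\beta}+2^{r-\sqrt r}=2^{r-\beta+o(1)}.
\end{equation}

Call $j\notin I$ \emph{exceptional} if $\sigma_j=0$ or $l(j)\in L^*$. To specify $M$, first choose
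the set of exceptional columns, of size $a$ say. The other columns are partitioned into
$r$ blocks: the singletons in $J\cup L^*$, and the classes of the $l\in L\setminus L^*$. There
are $S(m_2-a,r)\le r^{-a}S(m_2,r)$ choices for this partition, and it determines $I$. Choose
$J$, $L^*$, $\mathcal Y$ and a set $D$ of $d$ rows with $M_{D,J}$ invertible, in $2^{o(m)}$ ways.
Choose $M_{D,I}$, in at most $2^{dr}$ ways.

As before, $g_j$ is determined by $\sigma_j$, $l(j)$ and $v_j=M_{D,j}$. For an exceptional column,
these can be chosen in at most $(2|L^*|+1)2^d\le\gamma r$ ways, where
$\gamma=3\cdot4^{d_0}/\sqrt r$. For any other $j\notin I$, the index $l(j)$ is known and $g_j$
vanishes on $\mathcal Y$. Given $\sigma_j=\pm1$, the vector $v_j$ thus lies in an affine subspace
of dimension $\beta$, so there are at most $2^{1+\beta}$ choices in all. Finally choose the
other rows in $V^\pm$.

As $\sum_a\binom{m_2}a\gamma^a=2^{o(m)}$, the number of matrices with a given $\beta$ is at most
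\[
2^{o(m)}\,T_r\,2^{\beta k}\max_V\bigl(2^{-r}|V^\pm|\bigr)^{m_1-d_0}.
\]
For $\beta=0$, \eqref{eq:34} bounds this by $2^{o(m)}(3/4)^{\epsilon m}T_r$. For $\beta\ge1$,
\eqref{eq:beta} bounds it by $2^{o(m)-\beta(m_1-k)}T_r\le2^{o(m)-\epsilon m}T_r$. As
$\log_2(4/3)>1/3$, the lemma follows.
\end{proof}

\subsection{The structure theorem modulo $p$}
\label{sec:modp}

\begin{proposition}
\label{prop:modp}
For $\epsilon\in(0,1/10)$ there are a prime $p$, an integer $r_0\ge2$ and $c>0$ such that the
following holds for $m=m_1\ge m_2$ and $m$ large.
\begin{enumerate}
\item[(R)] If $m_2\le(1-\epsilon)m$ and $r_0\le r\le m_2$, at most $2^{-cm}T_r$ sign matrices have
rank $r$ over $\F_p$ and $\col(M)>r$.
\item[(S)] If $m_2>(1-\epsilon)m$ and $2\epsilon m\le r\le(1-3\epsilon)m$, at most
$2^{-cm}(T_r+T'_r)$ sign matrices have rank $r$ over $\F_p$, $\col(M)>r$ and $\row(M)>r$.
\end{enumerate}
\end{proposition}

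\begin{proof}
Call the matrices in the statement \emph{bad}. In case (R), put $W_r=T_r$, call $r$
\emph{admissible} if $r_0\le r\le m_2$, and call $M$ saturated if its row space is
$K$-saturated. In case (S), put $W_r=T_r+T'_r$, call $r$ admissible if
$2\epsilon m\le r\le(1-2\epsilon)m$, and call $M$ saturated if its row space and its column space
both are. For admissible $r$,
\begin{equation}
\label{eq:adm}
m_1-r\ge\epsilon m,\qquad m_1-m_2+r\ge\epsilon m .
\end{equation}
In case (S) this remains true with $m_1$ and $m_2$ exchanged.

We choose the constants in the following order. Let $K=2^{(1/\epsilon+6)/\epsilon}$,
$\eta=\epsilon/(14C_K)$ and $\theta=\eta/200$. Take $p>C_K$ so large and $\zeta\le\eta/2$ so small that
$\xi$ is sufficiently small in terms of $\epsilon,K,\eta$. This fixes $C$. Put
$s_0=\lceil4(C+2)/\epsilon\rceil$ and $d_0=C_Ks_0$. Finally take $r_0$ large, and then $m$ large.

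\medskip
\emph{Step 1: for admissible $r$, at most $2^{-\epsilon m/4}W_r$ bad matrices of rank $r$ are
saturated.} Let $V$ be the row space. Recall that $2^{rm}\le T_r$.

\emph{Small deficiency: $s(V)\le3\eta r$.} By Lemma~\ref{le:core}, $V$ has a core of size
$d\le C_Ks(V)\le\epsilon m/2$. If $s(V)<s_0$, Lemma~\ref{le:small} gives at most
$2^{-\epsilon m/3}T_r$ matrices. If $s=\lfloor s(V)\rfloor\ge s_0$, then $d\le2C_Ks$. By~\eqref{eq:adm},
the exponent in Lemma~\ref{le:count}(a) is at most
\[
-s\epsilon m/2+2\xi C_Ksm+Cm\le-s\epsilon m/4+Cm\le-2m .
\]
Summing over $s$ and $d$ gives at most $2^{-m}T_r$ matrices. In case (S), the same argument
handles a column space of deficiency at most $3\eta r$, with $T'_r$ in place of $T_r$.

\emph{Case (R), $s(V)>3\eta r$.} Lemma~\ref{le:count}(b) gives at most
$(r+1)2^{rm-2\eta\epsilon rm+\xi rm+Cm}$ matrices. This is at most $2^{-m}T_r$, as
$\xi\le\eta\epsilon$ and $r\ge r_0$.

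\emph{Case (S), intermediate deficiency.} Suppose that the row space or the column space has
deficiency between $3\eta r$ and $(1-3\eta)r$. Apply Lemma~\ref{le:count}(c) to $M$ or to $M^\top$.
In either orientation $rm_1-s(m_1-m_2)\le rm$, and $r,k\ge\epsilon m$. We get at most
\[
2(r+1)\,2^{rm+\xi m^2+Cm}\bigl(2^{-\eta^2\epsilon^2m^2/5}+2^{-\theta\epsilon^2m^2}\bigr)\le2^{-m}T_r
\]
matrices.

\emph{Case (S), large deficiency.} In the remaining case, the row space and the column space
each contain at most $2^{3\eta r}$ sign vectors. Let $t=\lfloor\eta r/\log_2K\rfloor\le\epsilon m$.
Delete $t$ rows and $t$ columns outside an invertible $r\times r$ submatrix. The resulting
matrix $M'$ has rank $r$. By Lemma~\ref{le:count}(b), it can be chosen in at most
$(r+1)2^{r(m-t)+\xi m^2+Cm}$ ways.

Let $\widehat V$ be spanned by $V$ and the unit vectors of the deleted columns. It has dimension
$r+t$, so saturation gives $|\widehat V^\pm|\le K^t|V^\pm|\le2^{4\eta r}$. Every sign vector in the row
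space of $M'$ extends to an element of $\widehat V^\pm$. Hence each deleted row can be appended to
$M'$ in at most $2^{4\eta r}$ ways. After that, the column space of $M$ is known, and each deleted
column has at most $2^{3\eta r}$ choices. Including the choice of the deleted positions, we get
at most
\[
4^m(r+1)\,2^{rm-(1-7\eta)rt+\xi m^2+Cm}\le2^{-m}T_r
\]
matrices, because $(1-7\eta)rt\ge\eta\epsilon^2m^2/\log_2K$. This completes Step 1.

\medskip
\emph{Step 2: unsaturated matrices.} Let $\varrho$ be admissible, and let $x$ be a number such that
\begin{equation}
\label{eq:growth}
N_{\varrho+e}\le2^{(1/\epsilon+2)me}\,x\qquad\text{for all }e\ge0 .
\end{equation}
Apply Lemma~\ref{le:unsat} to $M$, and in case (S) also to $M^\top$. By~\eqref{eq:adm} and the
choice of $K$, the number of unsaturated matrices of rank $\varrho$ is at most
$2^{m+1}\sum_{e\ge1}(e+1)2^{-4me}x\le2^{-m}x$. With Step 1, we get
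\begin{equation}
\label{eq:bad}
\#\{\text{bad matrices of rank }\varrho\}\le2^{-\epsilon m/4}W_\varrho+2^{-m}x .
\end{equation}

Now let $r$ be as in the statement, and let $\varrho$ attain
\[
\Lambda=\max_{r\le\varrho\le m_2}\frac{N_\varrho}{W_\varrho}\,2^{-m(\varrho-r)/\epsilon}.
\]
If $\varrho$ is not admissible, we are in case (S) and $\varrho-r\ge\epsilon m$. Then $\Lambda\le1$,
because $N_\varrho\le2^{m^2}$. If $\varrho$ is admissible, maximality and~\eqref{eq:T}
give~\eqref{eq:growth} with $x=N_\varrho$. At most $W_\varrho$ matrices of rank $\varrho$ are not bad.
So~\eqref{eq:bad} gives $N_\varrho\le2W_\varrho+2^{-m}N_\varrho$, and $\Lambda\le4$.

In both cases, \eqref{eq:growth} holds at rank $r$ with $x=4W_r$. Applying~\eqref{eq:bad} once
more proves the proposition, with $c=\epsilon/5$.
\end{proof}

\subsection{Proofs of the results in Section~\ref{sec:main}}

For bounded ranks we use the theorem of Kupavskii and Weltge~\cite[Theorem 1]{KW}: if two sets
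both span $\mathbb R^d$ and all the scalar products between them lie in $\{0,1\}$, then the
product of their sizes is at most $(d+1)2^d$. For $M\in\mathcal M_r$ it gives
\begin{equation}
\label{eq:KW}
\row(M)\col(M)\le r2^{r-1}.
\end{equation}
To see this, change the signs of rows and columns so that the first row and the first column
contain only ones. Then $((1-M_{ij})/2)_{ij}$ is a $0/1$ matrix of rank $r-1$, with $\row(M)$
distinct rows and $\col(M)$ distinct columns. Apply the theorem to a rank factorization of it.

\begin{proof}[Proof of Theorem~\ref{th:main}]
Put $m=m_1$ and apply Proposition~\ref{prop:modp} with $\epsilon'=\epsilon/5$. If
$m_2\le(1-\epsilon')m$, which includes case (i), we use (R). Otherwise we are in case (ii), and we
use (S). We keep the notation $W_r$. Let $\mathcal B$ be the set of $M\in\mathcal M_{\le r}$ with
$\col(M)>r$ and, in case (S), with $\row(M)>r$ as well. We show that, for a suitable $c>0$,
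\begin{equation}
\label{eq:real}
|\mathcal B|\le2^{-cm}W_r .
\end{equation}
This implies the theorem, because $W_r\le4|\mathcal M_r|$ by~\eqref{eq:typeA} and its transpose.

Suppose first that $r\ge4r_0$. A matrix of $\mathcal B$ has some rank $r'\le r$ over $\F_p$, and it
is bad for that rank. By~\eqref{eq:T}, the values of $r'$ covered by the proposition contribute
at most $2\cdot2^{-cm}W_r$. The other values satisfy $r'<r_0\le r/4$ in case (R), and
$r'<2\epsilon'm\le2r/5$ in case (S). A matrix of rank $r'$ is determined by $r'$ of its rows and
$r'$ of its columns, so $N_{r'}\le4^m2^{2r'm}$. As $W_r\ge2^{rm}$, these values contribute at most
$2^{-m}W_r$ in total.

Suppose now that $r<4r_0$. As $m$ is large, we are in case (R). By~\eqref{eq:T}, it is enough to
count, for each such $r$, the $M\in\mathcal M_r$ with $\col(M)>r$. Choose an invertible submatrix
$A=M_{D,I}$ of size $r$. Let $\mathcal U$ be the set of the rows of $M$ restricted to $I$, together
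with their opposites. Define $\mathcal V$ likewise from the columns restricted to $D$. There are
$O(m^{2r})$ choices for $(D,I,A,\mathcal U,\mathcal V)$. We have $|\mathcal U|\le\frac342^r$ by
Lemma~\ref{le:LO}(a) over $\mathbb R$, and $|\mathcal U||\mathcal V|\le2r2^r$ by~\eqref{eq:KW}. The
restricted rows and columns determine $M$. So the number of matrices is at most
\[
O(m^{2r})\max|\mathcal U|^{m_1}|\mathcal V|^{m_2}
\le O(m^{2r})\,(3/4)^{m_1-m_2}(2r)^{m_2}2^{rm_1}
\le O(m^{2r})\,(3/4)^{\epsilon'm}\,T_r .
\]
This proves~\eqref{eq:real}.
\end{proof}

\begin{rmk}
\label{rmk:KT}
Kupavskii and Tsarev~\cite{KT} improve the bound $(d+1)2^d$ to $d2^d+2d$ when both sets have at
least $d+2$ elements. Hence~\eqref{eq:KW} is strict outside $\mathcal A_r\cup\mathcal A'_r$. The last
display then gives the conclusion of (ii) for every fixed $r$ and every shape.
\end{rmk}

\begin{proof}[Proof of Corollaries~\ref{co:count}, \ref{co:worst} and~\ref{co:prior}]
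By~\eqref{eq:real} and~\eqref{eq:T},
\[
|\mathcal M_{\le r}|\le|\mathcal B|+\sum_{r'\le r}W_{r'}=(1+O(2^{-cm}))W_r .
\]
In case (i), the matching lower bound on $|\mathcal M_r|$ is~\eqref{eq:typeA}. In the square case,
$W_r=2T_r$, and we use in addition
$|\mathcal A_r\cap\mathcal A'_r|\le(2r)^{2m}2^{r^2}\le2^{-m}T_r$. Dividing by $2^{m^2}$ completes
Corollary~\ref{co:count}.

Both $T_r$ and $T'_r$ are at most $(2r)^{m_1}2^{rm_1}$, so $|\mathcal M_{\le r}|\le2^\Delta$. The entries of
$r$ columns are shattered. A matrix of risk greater than $x$ fits noiseless data with probability
at most $e^{-nx}$, and a union bound gives Corollary~\ref{co:worst}.

Conditioned on $\mathcal A_r$, both $\pi_r$ and $\widetilde\pi_r$ are uniform. They give mass at most
$2^{-cm_1}$ and $2^{r-m_1}$, respectively, to the complement of $\mathcal A_r$. Risks lie in $[0,1]$, so
Corollary~\ref{co:prior} follows.
\end{proof}

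\subsection{Proofs of the results in Section~\ref{sec:algo}}

\begin{proof}[Proof of Theorem~\ref{th:algo}]
The excess risk is $h$ times the fraction of wrong entries. By Corollary~\ref{co:prior}, we may draw
$M^B$ from $\widetilde\pi_r$, at the cost of exponentially small errors.

Consider an oracle that knows the partition and the signs. To this oracle, the entries of the $r$
first columns are independent uniform signs, each observed through symmetric noise. So a majority
vote within each row and block is optimal, and its excess risk $h\EE\psi(Z)$ is a lower bound for
all estimators. A vote among $N$ copies fails with probability at most $\frac12(1-h^2)^{N/2}$, by
the Bhattacharyya bound. Averaging over $N$ and using $1-\sqrt{1-h^2}\ge h^2/2$ gives the stated
bound on $\psi$.

It remains to show that the algorithm agrees with the oracle with probability at least
$1-2m_1^{-6}$. With a Poisson number of observations of mean $n/2$, the count $n_{jj'}$ is
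$\mathrm{Binomial}(m_1,q_n^2)$. That Poisson number is at most $n$ with probability at least $1/2$,
and $n_{jj'}$ increases with the sample. Hence, with $n$ observations,
\[
\PP(n_{jj'}\le100h^{-4}\log m_1)\le2e^{-m_1q_n^2/8}\le2m_1^{-25}.
\]
Condition on the observed positions, the partition and the signs. Then $Q_{jj'}$ is a sum of
$n_{jj'}$ independent signs. Their mean is $0$ if $j$ and $j'$ are in different blocks. Otherwise it
is $h^2$ times the relative sign of the two columns. By Hoeffding's inequality, $Q_{jj'}$ deviates
from its mean by more than $4\sqrt{n_{jj'}\log m_1}$ with probability at most $2m_1^{-8}$. Outside
these two events, $\widehat\sigma_{jj'}$ is correct. A union bound over the pairs concludes.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:curve}]
The assumption of Theorem~\ref{th:algo} eventually holds, and
$\psi(z)=\frac12(1-z/(m_1m_2))^n\to\frac12e^{-\varphi z}$. Listed in random order, the block sizes are
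distributed as $r$ independent zero-truncated Poisson variables conditioned on having sum $m_2$.
Choose their parameter so that their mean is $m_2/r$. This parameter tends to $\mu$, and by the local
limit theorem the conditioning event has probability of order $r^{-1/2}$. By Hoeffding's inequality,
the proportion of blocks of size $z$ therefore converges to $\mu^z/(z!(e^\mu-1))$. Multiplying by
$\rho z$ gives $\PP(Z=z)\to e^{-\mu}\mu^{z-1}/(z-1)!$. So $Z-1$ converges to a Poisson variable of mean
$\mu$, and the formula follows.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AN}
S.~Aaronson and H.~Nguyen.
\newblock Near invariance of the hypercube.
\newblock arXiv:1409.7447, 2014.

\bibitem{ACL}
P.~Alquier, V.~Cottet, and G.~Lecu\'e.
\newblock Estimation bounds and sharp oracle inequalities of regularized procedures with Lipschitz loss functions.
\newblock {\em Ann. Statist.}, 47(4):2117--2144, 2019.

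\bibitem{BD}
K.~Barman and O.~Dabeer.
\newblock Analysis of a collaborative filter based on popularity amongst neighbors.
\newblock {\em IEEE Trans. Inform. Theory}, 58(12), 2012.

\bibitem{BLR}
E.~Ben-Sasson, S.~Lovett, and N.~Ron-Zewi.
\newblock An additive combinatorics approach relating rank to communication complexity.
\newblock {\em J. ACM}, 61(4), 2014.

\bibitem{BR}
E.~Ben-Sasson and N.~Ron-Zewi.
\newblock From affine to two-source extractors via approximate duality.
\newblock {\em SIAM J. Comput.}, 44(6), 2015.

\bibitem{BDL}
A.~Bhowmick, Z.~Dvir, and S.~Lovett.
\newblock New bounds for matching vector families.
\newblock {\em SIAM J. Comput.}, 43(5), 2014.

\bibitem{BG}
J.~Bourgain and A.~Gamburd.
\newblock Uniform expansion bounds for Cayley graphs of $SL_2(\mathbb F_p)$.
\newblock {\em Ann. of Math.}, 167:625--642, 2008.

\bibitem{Cai}
T.~Cai and W.-X. Zhou.
\newblock A max-norm constrained minimization approach to 1-bit matrix completion.
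\newblock {\em J. Mach. Learn. Res.}, 14:3619--3647, 2013.

\bibitem{CA}
V.~Cottet and P.~Alquier.
\newblock 1-bit matrix completion: PAC-Bayesian analysis of a variational approximation.
\newblock {\em Machine Learning}, 107(3):579--603, 2018. arXiv:1604.04191.

\bibitem{Davenport}
M.~A. Davenport, Y.~Plan, E.~van~den Berg, and M.~Wootters.
\newblock 1-bit matrix completion.
\newblock {\em Information and Inference}, 3(3):189--223, 2014.

\bibitem{FMP}
S.~Fiorini, M.~Macchia, and K.~Pashkovich.
\newblock Bounds on the number of 2-level polytopes, cones, and configurations.
\newblock {\em Discrete Comput. Geom.}, 65, 2021.

\bibitem{GGMT}
W.~T. Gowers, B.~Green, F.~Manners, and T.~Tao.
\newblock Marton's conjecture in abelian groups with bounded torsion.
\newblock arXiv:2404.02244, 2024.

\bibitem{Halasz}
G.~Hal\'asz.
\newblock Estimates for the concentration function of combinatorial number theory and probability.
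\newblock {\em Period. Math. Hungar.}, 8:197--211, 1977.

\bibitem{HSW}
X.~Hu, Z.~Song, and X.~Wu.
\newblock Sharp singularity asymptotics for discrete random matrices.
\newblock arXiv:2609.39463, 2026.

\bibitem{HKSS}
Z.~Hunter, M.~Kwan, L.~Sauermann, and M.~Sawhney.
\newblock On random matrices with large corank.
\newblock arXiv:2510.12933, 2025.

\bibitem{JSS}
V.~Jain, A.~Sah, and M.~Sawhney.
\newblock Rank deficiency of random matrices.
\newblock {\em Electron. Commun. Probab.}, 27:1--9, 2022.

\bibitem{KKS}
J.~Kahn, J.~Koml\'os, and E.~Szemer\'edi.
\newblock On the probability that a random $\pm1$-matrix is singular.
\newblock {\em J. Amer. Math. Soc.}, 8:223--240, 1995.

\bibitem{KWi}
D.~J. Kleitman and K.~J. Winston.
\newblock On the number of graphs without 4-cycles.
\newblock {\em Discrete Math.}, 41:167--172, 1982.

\bibitem{Klopp}
O.~Klopp, J.~Lafond, E.~Moulines, and J.~Salmon.
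\newblock Adaptive multinomial matrix completion.
\newblock arXiv:1408.6218, 2014.

\bibitem{KT}
A.~Kupavskii and D.~Tsarev.
\newblock Stability for binary scalar products.
\newblock arXiv:2404.17933, 2024.

\bibitem{KW}
A.~Kupavskii and S.~Weltge.
\newblock Binary scalar products.
\newblock {\em J. Combin. Theory Ser. B}, 156, 2022. arXiv:2008.07153.

\bibitem{Mai}
T.~T. Mai.
\newblock Misclassification excess risk bounds for 1-bit matrix completion.
\newblock arXiv:2312.12945, 2023.

\bibitem{Odlyzko}
A.~M. Odlyzko.
\newblock On subspaces spanned by random selections of $\pm1$ vectors.
\newblock {\em J. Combin. Theory Ser. A}, 47:124--133, 1988.

\bibitem{RY}
A.~Rao and A.~Yehudayoff.
\newblock Anticoncentration and the exact gap-Hamming problem.
\newblock {\em SIAM J. Discrete Math.}, 36(2), 2022.

\bibitem{Rudelson}
M.~Rudelson.
\newblock A large deviation inequality for the rank of a random matrix.
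\newblock {\em Ann. Probab.}, 52:1992--2018, 2024.

\bibitem{SongWang}
Z.~Song and H.~Wang.
\newblock Rank deficiency of Bernoulli random matrices for growing corank.
\newblock arXiv:2607.00495, 2026.

\bibitem{TV}
T.~Tao and V.~Vu.
\newblock {\em Additive Combinatorics}.
\newblock Cambridge University Press, 2006.

\bibitem{Tikhomirov}
K.~Tikhomirov.
\newblock Singularity of random Bernoulli matrices.
\newblock {\em Ann. of Math.}, 191:593--634, 2020.

\end{thebibliography}

\end{document}
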